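\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\N}{{\sf N}}
\newcommand{\cN}{\overline{\sf N}}
\newcommand{\A}{{\sf A}}
\newcommand{\B}{{\sf B}}
\newcommand{\Dm}{\Diamond}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\down}{{\downarrow}}

\title{Blameworthiness in Extensive Form Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Naumov and Tao axiomatized blameworthiness in two-move security games and left open the case of arbitrary extensive form games. This paper solves the problem for their language, which contains necessity and the blameworthiness of one player: eight axiom schemata are sound and weakly complete for the class of all games of perfect information, finite or infinite. Strong completeness is shown to be impossible. For finite games with finitely many players, the paper also gives an explicit infinite axiomatization of the blameworthiness of any family of coalitions. No finite set of schemata axiomatizes the blameworthiness of three individual players in games that have a fourth player.
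\end{abstract}

\section{Introduction}

This paper is about the laws of blame in games where the players move one at a time, any number of times, and observe all earlier moves. Consider game $G_1$, in which an attacker has broken into the network of a company. She can strike at once and bring down both the mail server and the web server. Alternatively, she can first send a ransom note, which gives the defender time to protect exactly one server. Figure~\ref{example} lists the three plays. Here $p$ means that the mail server is down and $q$ means that the web server is down.

\begin{figure}[ht]
\centering
\begin{tabular}{c|l|l|c}
Play & Attacker & Defender & True statements\\ \hline
$w_1$ & strikes & (no move) & $p,q$\\
$w_2$ & sends a note & protects the web server & $p$\\
$w_3$ & sends a note & protects the mail server & $q$
\end{tabular}
\caption{Plays of Game $G_1$.}\label{example}
\end{figure}

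Following the principle of alternative possibilities, discussed by \citet{f69}, we write $\A\phi$ and call the attacker blameworthy for $\phi$ if $\phi$ holds and, at some moment of the play, she had a strategy that excluded $\phi$. By sending the note she would have saved one of the servers, but she could not choose which. Thus,
$$w_1\Vdash \A(p\wedge q)\wedge\neg\A p\wedge\neg\A q.$$
Also, statement $p\to\A p$ is true in play $w_3$, and she could have made it false by striking. Hence,
$$w_3\Vdash \A(p\to\A p).$$

\citet{nt20} gave a sound and strongly complete system for modality $\A$ and a necessity modality $\N$ in \emph{security games}, where the defender moves once and the attacker replies once. Their two main axioms are Conjunction, $\A(\phi\wedge\psi)\to\A\phi\vee\A\psi$, and No Blame, $\neg\A(\phi\to\A\phi)$. Both fail in game $G_1$, which is adapted from their own counterexample. They posed the axiomatization of blameworthiness in all extensive form games as an open problem.

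Complete systems for blameworthiness and related notions are also known for strategic games \citep{nt19,nt23}. In games with many moves, the notion that we use is often called counterfactual responsibility. It is due to \citet{y19} and is also studied by \citet{bfm21}. \citet{s24} proved that in finite games neither this notion nor seeing-to-it responsibility is definable through the other. The same paper gives a model checking algorithm and several valid principles, such as $\A\A\phi\leftrightarrow\A\phi$. \citet{cn24} proved mutual undefinability for infinite games. To our knowledge, no complete system for extensive form games has been given before.

We go beyond \citep{nt20} in three respects. All our games have perfect information.
\begin{enumerate}
\item We solve the open problem in its original language (Theorem~\ref{main}). It suffices to replace Conjunction and No Blame with three axioms: Idempotence, Linearity, and Persistence. The system is sound for all games, including those with infinite plays, and each unprovable formula fails in a finite game whose depth is linear in the size of the formula. The completeness is weak, and necessarily so (Proposition~\ref{noncompact}).
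\item For finite games with finitely many players, we axiomatize the blameworthiness of any family of coalitions (Theorem~\ref{coalitions}). This covers, in particular, the attacker and the defender together. The system uses an infinite, recursively defined family of axioms.
\item Infinitely many schemata are needed in general. No finite set of them suffices for three individual players in games that have a fourth player (Theorem~\ref{nonfinite}).
\end{enumerate}
The proof for security games derives an S5 modality from $\A$ and reads the game off its equivalence classes. In our setting that modality is not even normal. Instead, we recover a tree from minimal neighborhoods in the space of maximal consistent sets.

\section{Syntax and Semantics}

Fix a countably infinite set of propositional variables and a set $\PP$ of players that contains the attacker, the defender, and possibly others. A coalition is a subset of $\PP$. For a family $\CC$ of coalitions, language $\Phi_\CC$ has the grammar
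$$\phi:=p\mid\neg\phi\mid\phi\to\phi\mid\N\phi\mid\B_C\phi\qquad(C\in\CC).$$
The other Boolean connectives and constants are abbreviations. If the only member of $\CC$ is $\{\text{attacker}\}$, then we write $\Phi$ for the language and $\A$ for its blameworthiness modality. This is the language of \citep{nt20}.

\begin{definition}
A game consists of
\begin{enumerate}
\item a tree, that is, a nonempty prefix-closed set of finite sequences, called nodes,
\item an owner in $\PP$ for each node that is not a leaf,
\item a set of plays $\pi(p)$ for each variable $p$, where a play is either a leaf or an infinite sequence all of whose finite prefixes are nodes.
\end{enumerate}
The game is finite if it has finitely many nodes.
\end{definition}

The \emph{positions} of a play $w$ are its prefixes, including $w$ itself. They are well-ordered by length, and we say that $w$ passes through them. A \emph{strategy} of coalition $C$ selects a child of each node owned by a member of $C$. A play \emph{follows} the strategy from position $v$ if it passes through $v$ and, from $v$ on, makes the selected move at every such node. There is always at least one such play. Coalition $C$ \emph{forces} a set of plays at $v$ if, for some strategy of $C$, the set contains all plays that follow the strategy from $v$. We often use the following immediate consequence:
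\begin{equation}\label{step}
\parbox{0.8\textwidth}{$C$ forces a set at a node owned by $a$ iff it does so at some child (when $a\in C$) or at every child (when $a\notin C$).}
\end{equation}

\begin{definition}\label{sat}
For a play $w$ of a game, relation $w\Vdash\phi$ has the usual Boolean clauses and the following ones:
\begin{enumerate}
\item $w\Vdash p$ if $w\in\pi(p)$,
\item $w\Vdash\N\phi$ if $w'\Vdash\phi$ for all plays $w'$,
\item $w\Vdash\B_C\phi$ if $w\Vdash\phi$ and $C$ forces the set $\{w'\mid w'\nVdash\phi\}$ at some position of $w$.
\end{enumerate}
A formula is valid in a game if all plays satisfy it.
\end{definition}

For individual players in finite games, item 3 is the definition in \citep{s24}. In a security game, whatever the attacker forces at the root she also forces after each move of the defender. Thus, for these games, item 3 agrees with the definition of $\A$ in \citep{nt20}.

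To force a formula means to force the set of plays that satisfy it. We use the abbreviations
$$\Dm_C\phi:=\phi\vee\B_C\neg\phi,\qquad \Dm\phi:=\phi\vee\A\neg\phi,\qquad \cN\phi:=\neg\N\neg\phi .$$

\begin{lemma}\label{diamond}
$w\Vdash\Dm_C\phi$ iff $C$ forces $\phi$ at some position of $w$.
\end{lemma}
\begin{proof}
If $w\Vdash\phi$, then both sides hold, because $C$ forces $\phi$ at position $w$. Otherwise, both sides are equivalent to $w\Vdash\B_C\neg\phi$.
\end{proof}

\section{Axioms}

Our system in language $\Phi$ consists of the propositional tautologies and these schemata:
\begin{enumerate}
\item Truth: $\N\phi\to\phi$ and $\A\phi\to\phi$,
\item Negative Introspection: $\neg\N\phi\to\N\neg\N\phi$,
\item Distributivity: $\N(\phi\to\psi)\to(\N\phi\to\N\psi)$,
\item Unavoidability: $\N\phi\to\neg\A\phi$,
\item Strict Conditional: $\N(\phi\to\psi)\to(\A\psi\to(\phi\to\A\phi))$,
\item Idempotence: $\Dm\Dm\phi\to\Dm\phi$,
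\item Linearity:
$\Dm(\chi\wedge\Dm\phi\wedge\Dm\psi)\to\Dm(\chi\wedge\Dm(\phi\wedge\Dm\psi))\vee\Dm(\chi\wedge\Dm(\psi\wedge\Dm\phi))$,
\item Persistence:
$\Dm\phi\to\Dm(\phi\wedge\Dm\psi)\vee\Dm\big(\phi\wedge(\Dm\psi\to\Dm(\psi\wedge\Dm(\phi\wedge\Dm\psi)))\big)$.
\end{enumerate}
The inference rules are Modus Ponens and Necessitation (from $\phi$ infer $\N\phi$). Provability is denoted by $\vdash$.

Axioms 1--5 are taken from \citep{nt20}. We call them the \emph{basic} axioms. In language $\Phi_\CC$, they are stated for each modality $\B_C$ in place of $\A$.

To understand the other axioms, read $\Dm\phi$ as ``the attacker had a chance to guarantee $\phi$''. Idempotence says that a chance to guarantee having a chance is itself a chance. Linearity says that, of two chances that have arisen by a given moment, one arose no later than the other. Persistence says that a strategy for $\phi$ keeps working while it is being followed. If a chance for $\psi$ appears only after the strategy has been adopted, then the attacker can still guarantee $\phi$ at that later moment.

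\begin{lemma}\label{derived}
The following formulae are provable from the basic axioms:
\begin{enumerate}
\item $\phi\to\Dm_C\phi$ and $\neg\Dm_C\bot$,
\item $\N(\phi\to\psi)\to(\Dm_C\phi\to\Dm_C\psi)$,
\item $\B_C\phi\leftrightarrow\phi\wedge\Dm_C\neg\phi$.
\end{enumerate}
\end{lemma}
\begin{proof}
In item 1, the first formula is a tautology. The second follows from $\N\neg\bot$ by Unavoidability.

For item 2, assume $\N(\phi\to\psi)$, $\Dm_C\phi$, and $\neg\psi$. Then $\neg\phi$ by Truth, and so $\B_C\neg\phi$. Necessitation and Distributivity give $\N(\neg\psi\to\neg\phi)$. Hence, $\B_C\neg\psi$ by Strict Conditional.

For item 3, Necessitation, Strict Conditional, and Truth give $\B_C\phi\leftrightarrow\B_C\neg\neg\phi$. The claim follows by Truth and the definition of $\Dm_C$.
\end{proof}

\section{Soundness}

Axioms 1--3 and both rules are clearly sound in all games. Unavoidability is sound because no coalition forces the empty set. Strict Conditional is sound because a coalition that forces a set also forces its supersets. The next three lemmas treat the remaining axioms. In them, the game is arbitrary, forcing is by the attacker, and Lemma~\ref{diamond} is used without mention.

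\begin{lemma}\label{idem}
If $\Dm\phi$ is forced at position $v$, then $\phi$ is forced at $v$ or at an earlier position. In particular, Idempotence is valid.
\end{lemma}
\begin{proof}
This is immediate if $v$ is a play. Otherwise, suppose that $\phi$ is not forced before $v$, and let strategy $\sigma$ force $\Dm\phi$ at $v$. Starting at $v$, the attacker uses $\sigma$ until she first reaches a node at which $\phi$ is forced. There she switches to a strategy that forces $\phi$. A resulting play with a switch satisfies $\phi$. A resulting play without a switch follows $\sigma$, so it satisfies $\Dm\phi$. Since $\phi$ is forced at none of its nodes, the play must itself satisfy $\phi$. Thus, $\phi$ is forced at $v$.
\end{proof}

\begin{lemma}
Linearity is valid.
\end{lemma}
\begin{proof}
Let $\chi\wedge\Dm\phi\wedge\Dm\psi$ be forced at position $v$ of a play. By Lemma~\ref{idem}, formulae $\phi$ and $\psi$ are forced at positions $v_1$ and $v_2$, respectively, that are not later than $v$. By symmetry, assume that $v_2$ is not later than $v_1$. All plays through $v_1$ satisfy $\Dm\psi$, so $\phi\wedge\Dm\psi$ is forced at $v_1$. Hence, all plays through $v$ satisfy $\Dm(\phi\wedge\Dm\psi)$. Therefore, $\chi\wedge\Dm(\phi\wedge\Dm\psi)$ is forced at $v$.
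\end{proof}

\begin{lemma}
Persistence is valid.
\end{lemma}
\begin{proof}
Let strategy $\sigma$ force $\phi$ at position $v$ of a play. If $\psi$ is forced at $v$ or earlier, then $\sigma$ forces $\phi\wedge\Dm\psi$ at $v$, and the first disjunct holds.

Otherwise, consider any play $w'$ that follows $\sigma$ from $v$ and satisfies $\Dm\psi$. Then $\psi$ is forced at a position $v'$ of $w'$ later than $v$. Strategy $\sigma$ still forces $\phi$ at $v'$, and all plays through $v'$ satisfy $\Dm\psi$. Hence, all plays through $v'$ satisfy $\Dm(\phi\wedge\Dm\psi)$. Thus, $\psi\wedge\Dm(\phi\wedge\Dm\psi)$ is forced at $v'$, and so $w'\Vdash\Dm(\psi\wedge\Dm(\phi\wedge\Dm\psi))$. Therefore, $\sigma$ and $v$ witness the second disjunct.
\end{proof}

\section{Completeness}

We first reduce completeness to the construction of a suitable labelled tree. Then we translate the new axioms into properties of the space of maximal consistent sets and use these properties to build the tree.

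\subsection{Preliminaries}\label{prelim}

This subsection applies to any system in a language $\Phi_\CC$ that has the tautologies, the basic axioms, and our two rules. Fix a maximal consistent set $X$. Let $\Omega$ be the set of all maximal consistent sets that include $\{\phi\mid\N\phi\in X\}$, and let $[\phi]=\{\omega\in\Omega\mid\phi\in\omega\}$. The standard argument for S5, which is spelled out in \citep{nt20}, shows that $X\in\Omega$ and that, for each $\omega\in\Omega$,
\begin{equation}\label{S5}
\N\phi\in\omega\quad\text{iff}\quad[\phi]=\Omega .
\end{equation}

A \emph{goal} is a formula $\Dm_C\psi$ or $\cN\psi$. Its \emph{target} is $\psi$, and its \emph{coalition} is $C$ or $\PP$, respectively. Each goal is provably implied by its target. Fix a finite set $\Gamma$ of goals. For $K\subseteq\Omega$, let
$$h(K)=\{\gamma\in\Gamma\mid K\subseteq[\gamma]\},$$
and write $h(\omega)$ for $h(\{\omega\})$.

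A \emph{labelled tree} is a finite game whose leaves are labelled with elements of $\Omega$, where a variable is true at a leaf iff it belongs to the label. For a node $v$, let $g(v)$ be the set of goals in $\Gamma$ whose coalition forces, at $v$, the set of leaves whose labels contain the target. We write $g(T)$ for the value of $g$ at the root of tree $T$. Note that $g(v)$ depends only on the subtree at $v$.

\begin{definition}\label{correct}
For $S\subseteq\Gamma$, a labelled tree $T$ is $S$-correct if $g(T)\subseteq S$ and, for each leaf $w$ with label $\omega$,
$$h(\omega)=S\cup\bigcup\{g(v)\mid v\text{ is a position of }w\}.$$
\end{definition}

Informally, $T$ is meant to be a subgame, and $S$ lists the chances that have arisen by the time it starts. A single leaf labelled with $\omega$ is $h(\omega)$-correct.

\begin{lemma}\label{glue}
Let $T$ consist of a root with immediate subtrees $T_1,\dots,T_n$, where $n\ge1$. Suppose that each $T_i$ is $S_i$-correct, $S\subseteq S_i$, and $S_i\setminus S\subseteq g(T_i)$. If $g(T)\subseteq S$, then $T$ is $S$-correct.
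\end{lemma}
\begin{proof}
The assumptions give $S\cup g(T)\cup g(T_i)=S_i$. Hence, for a leaf of $T_i$, the right-hand side of the equation in Definition~\ref{correct} is the same for $T,S$ as for $T_i,S_i$.
\end{proof}

\begin{lemma}[truth lemma]\label{truth}
Let $\Sigma$ be a set of formulae closed under subformulae such that $\Dm_C\neg\psi\in\Gamma$ whenever $\B_C\psi\in\Sigma$. Let $T$ be a $g(T)$-correct tree in which each $\psi\in\Sigma$ with $[\psi]\ne\Omega$ is missing from some label. Then $w\Vdash\phi$ iff $\phi\in\omega$, for each $\phi\in\Sigma$ and each leaf $w$ with label $\omega$.
\end{lemma}
\begin{proof}
We use induction on $\phi$. The atomic and Boolean cases are immediate.

By the induction hypothesis, $w\Vdash\N\psi$ iff all labels contain $\psi$. By the assumption on $T$, this is equivalent to $[\psi]=\Omega$, and hence to $\N\psi\in\omega$ by~\eqref{S5}.

By the induction hypothesis, $w\Vdash\B_C\psi$ iff $\psi\in\omega$ and $\Dm_C\neg\psi\in g(v)$ for some position $v$ of $w$. Since $T$ is $g(T)$-correct, the second condition is equivalent to $\Dm_C\neg\psi\in\omega$. It remains to apply item 3 of Lemma~\ref{derived}.
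\end{proof}

\subsection{Options}

In the rest of this section, we work in language $\Phi$ with axioms 1--8. Formula $\phi$ \emph{covers} a set $K\subseteq\Omega$ if $K\subseteq[\phi]$. A subset of $\Omega$ is \emph{closed} if it is an intersection of sets of the form $[\phi]$. This is the Stone topology on $\Omega$, which is compact by Lindenbaum's lemma. Define
$$c(K)=\bigcap\{[\Dm\phi]\mid\phi\text{ covers }K\}.$$
Note that $c$ is not the topological closure. The use of closed neighborhoods is standard in monotone modal logic \citep{h03}, and item 2 below is a form of a lemma of \citet{e74}.

\begin{lemma}\label{closure}
\begin{enumerate}
\item Operator $c$ is monotone, $c(K)$ is closed, $K\subseteq c(K)=c(c(K))$, $c([\phi])=[\Dm\phi]$, and $c(\varnothing)=\varnothing$.
\item $c(\bigcap_iK_i)=\bigcap_ic(K_i)$ for each nonempty downward directed family of closed sets $K_i$.
\item If $K$ and $L$ are closed, then
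$$c(K\cap c(L))=\bigcap\{[\Dm(\phi\wedge\Dm\psi)]\mid\phi\text{ covers }K\text{ and }\psi\text{ covers }L\}.$$
\end{enumerate}
\end{lemma}
\begin{proof}
Monotonicity and closedness hold by definition. By Lemma~\ref{derived} and~\eqref{S5}, we have $[\phi]\subseteq[\Dm\phi]$ and $[\Dm\bot]=\varnothing$, and $[\phi]\subseteq[\psi]$ implies $[\Dm\phi]\subseteq[\Dm\psi]$. This gives the rest of item 1 except for $c(c(K))\subseteq c(K)$. If $\phi$ covers $K$, then $\Dm\phi$ covers $c(K)$, so $c(c(K))\subseteq[\Dm\Dm\phi]\subseteq[\Dm\phi]$ by Idempotence.

By compactness, a formula that covers $\bigcap_iK_i$ covers some $K_i$. Together with monotonicity, this gives item 2. Item 3 is item 2 applied to the sets $[\phi\wedge\Dm\psi]$.
\end{proof}

\begin{definition}
An option of $\omega\in\Omega$ is an inclusion-minimal closed set $Y$ such that $\omega\in c(Y)$. For options $Y$ and $Z$, possibly of different elements, $Y\preceq Z$ means that $Y\subseteq c(Z)$.
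\end{definition}

One can think of an option as the set of outcomes of a strategy that was available during play $\omega$, and of $c(Y)$ as the subgame in which it was available. Relation $\preceq$ is a preorder, options are nonempty, and $\{\omega\}$ is an option of $\omega$.

\begin{lemma}\label{option}
Let $K$ be closed.
\begin{enumerate}
\item If $\omega\in c(K)$, then $K$ includes an option of $\omega$.
\item If $Y$ is an option of $\omega$ and $\omega\in c(Y\cap K)$, then $Y\subseteq K$.
\item If $Y$ is an option of $\omega$ and $\alpha$ does not cover $Y$, then $\Dm(\chi\wedge\alpha)\notin\omega$ for some $\chi$ that covers $Y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Item 1 follows from Zorn's lemma and item 2 of Lemma~\ref{closure}. Item 2 is the minimality of $Y$. In item 3, we have $\omega\notin c(Y\cap[\alpha])$ by minimality. Apply item 2 of Lemma~\ref{closure} to the sets $[\chi\wedge\alpha]$, where $\chi$ covers $Y$.
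\end{proof}

In the next two proofs, each condition that we impose on a covering formula is preserved when the formula is strengthened. Thus, finitely many conditions can be met together by taking a conjunction.

\begin{lemma}\label{lin}
If $Y$ is an option, $K$ and $L$ are closed, and $Y\subseteq c(K)\cap c(L)$, then $Y\subseteq c(K\cap c(L))$ or $Y\subseteq c(L\cap c(K))$.
\end{lemma}
\begin{proof}
Suppose not, and let $Y$ be an option of $\omega$. By item 3 of Lemma~\ref{closure}, there are $\phi$ covering $K$ and $\psi$ covering $L$ such that neither $\alpha=\Dm(\phi\wedge\Dm\psi)$ nor $\beta=\Dm(\psi\wedge\Dm\phi)$ covers $Y$. By Lemma~\ref{option}, there is $\chi$ covering $Y$ such that $\Dm(\chi\wedge\alpha)\notin\omega$ and $\Dm(\chi\wedge\beta)\notin\omega$. But $\chi\wedge\Dm\phi\wedge\Dm\psi$ covers $Y$, so $\Dm(\chi\wedge\Dm\phi\wedge\Dm\psi)\in\omega$. This contradicts Linearity.
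\end{proof}

\begin{lemma}\label{pers}
If $Y$ is an option, $Z$ is an option of some $y\in Y$, and $Y\not\preceq Z$, then $c(Z)=c(Y\cap c(Z))$.
\end{lemma}
\begin{proof}
It suffices to show that $Z\subseteq c(Y\cap c(Z))$. Suppose not. By item 3 of Lemma~\ref{closure}, there are $\phi_0$ covering $Y$ and $\psi_0$ covering $Z$ such that $\beta=\Dm(\phi_0\wedge\Dm\psi_0)$ does not cover $Z$. By Lemma~\ref{option} and because $Y\not\subseteq c(Z)$, there is $\psi$ such that
$$Z\subseteq[\psi]\subseteq[\psi_0],\qquad\Dm(\psi\wedge\beta)\notin y,\qquad Y\not\subseteq[\Dm\psi].$$
Since $\Dm\psi\in y$, formula $\alpha=\Dm\psi\to\Dm(\psi\wedge\beta)$ does not belong to $y$. Thus, neither $\Dm\psi$ nor $\alpha$ covers $Y$. Let $Y$ be an option of $\omega$. By Lemma~\ref{option}, there is $\phi$ such that
$$Y\subseteq[\phi]\subseteq[\phi_0],\qquad\Dm(\phi\wedge\Dm\psi)\notin\omega,\qquad\Dm(\phi\wedge\alpha)\notin\omega.$$
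Since $\Dm\phi\in\omega$, the second disjunct of Persistence belongs to $\omega$. As $[\Dm(\phi\wedge\Dm\psi)]\subseteq[\beta]$, monotonicity gives $\Dm(\phi\wedge\alpha)\in\omega$, a contradiction.
\end{proof}

\begin{lemma}\label{pers2}
If $Y$ is an option, $Z$ is an option of some $z\in c(Y\cap c(Z))$, and $Y\not\preceq Z$, then $c(Z)=c(Y\cap c(Z))$.
\end{lemma}
\begin{proof}
Let $E=c(Y\cap c(Z))$. Each $y\in Y\cap c(Z)$ has an option $Z_y\subseteq Z$. Since $Y\not\preceq Z_y$, Lemma~\ref{pers} gives $Z_y\subseteq c(Y\cap c(Z_y))\subseteq E$. Hence, $Y\cap c(Z)\subseteq c(Z\cap E)$, and so $z\in E\subseteq c(Z\cap E)$. By item 2 of Lemma~\ref{option}, $Z\subseteq E$. Therefore, $c(Z)=E$.
\end{proof}

A \emph{path} is a sequence of options $Y_0,\dots,Y_n$ in which each $Y_{i+1}$ is an option of an element of $Y_i$. A \emph{peak} of the path is a member $M$ such that $Y_i\preceq M$ for all $i$. The next two lemmas show that our axioms control paths of every length. This is the reason why finitely many schemata suffice.

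\begin{lemma}\label{peak}
Every path $Y_0,\dots,Y_n$ has a peak. Moreover, if $n\ge1$, option $M$ is a peak of $Y_1,\dots,Y_n$, and $Y_0\not\preceq M$, then $c(M)=c(Y_0\cap c(M))$.
\end{lemma}
\begin{proof}
We use induction on $n$, the case $n=0$ being trivial. By the induction hypothesis, for $1\le j\le n$, path $Y_1,\dots,Y_j$ has a peak $M_j$. We can choose these peaks so that $M_{j+1}$ is either $M_j$ or $Y_{j+1}$. Any peak $M$ of $Y_1,\dots,Y_n$ satisfies $c(M)=c(M_n)$. If $Y_0\preceq M_n$, then $M_n$ is a peak of the whole path and there is nothing more to prove.

Suppose that $Y_0\not\preceq M_n$. Then $Y_0\not\preceq M_j$ for all $j$. We show that $c(M_j)=c(Y_0\cap c(M_j))$ by induction on $j$. For $j=1$, this is Lemma~\ref{pers}. In the step, only the case $M_{j+1}=Y_{j+1}$ needs an argument. In this case, $M_{j+1}$ is an option of an element of
$$Y_j\subseteq c(M_j)=c(Y_0\cap c(M_j))\subseteq c(Y_0\cap c(M_{j+1})),$$
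so Lemma~\ref{pers2} applies. Taking $j=n$ proves the second claim. It also gives $M_n\preceq Y_0$, so $Y_0$ is a peak.
\end{proof}

\begin{lemma}\label{twopeaks}
If $M$ and $M'$ are peaks of two paths with the same first member, then $M\preceq M'$ or $M'\preceq M$.
\end{lemma}
\begin{proof}
We use induction on the total length. By truncating the paths, we can assume that they end with $M$ and $M'$. If one path has a single member, then this member also lies on the other path, and we are done.

Otherwise, remove the last members, and let $L$ and $L'$ be peaks of the shortened paths. They are comparable by the induction hypothesis, so by symmetry assume $L'\preceq L$. We have $L\preceq M$. By the induction hypothesis, $L$ is also comparable with $M'$. If $M'\preceq L$, then $M'\preceq M$.

In the remaining case, $L\subseteq c(M)\cap c(M')$. By Lemma~\ref{lin}, set $c(L)$ is included in $c(M\cap c(M'))$ or in $c(M'\cap c(M))$. Both $M$ and $M'$ are options of elements of $c(L)$. Thus, item 2 of Lemma~\ref{option} gives $M\subseteq c(M')$ or $M'\subseteq c(M)$, respectively.
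\end{proof}

\subsection{Canonical Game}

Assume that all goals in $\Gamma$ have the form $\Dm\phi$. By Lemma~\ref{closure}, $h(c(K))=h(K)$. Hence,
\begin{equation}\label{anti}
Y\preceq Z\quad\text{implies}\quad h(Z)\subseteq h(Y).
\end{equation}
Call an option $Y$ \emph{$S$-small} if $h(Y)\not\subseteq S$. By~\eqref{anti}, if $Y\preceq Z$ and $Z$ is $S$-small, then so is $Y$.

\begin{definition}
A region is a nonempty set $R\subseteq\Omega$ that includes all $h(R)$-small options of its elements. Region $R$ supports formula $\phi$ if each element of $R$ has an option included in $R\cap[\phi]$.
\end{definition}

Regions will become subgames. Fix a region $R$, let $S=h(R)$, and let ``small'' mean $S$-small. For $u\in R$, let $R_u$ be the union of the members of all paths $\{u\},Y_1,\dots,Y_n$ in which $n\ge0$ and $Y_1,\dots,Y_n$ are small. Then $u\in R_u\subseteq R$, so $S\subseteq h(R_u)\subseteq h(u)$. Set $R_u$ includes all small options of its elements. Since each $h(R_u)$-small option is small, $R_u$ is a region.

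\begin{lemma}\label{cell}
For each $u\in R$,
\begin{enumerate}
\item if $h(u)=S$, then $R_u=\{u\}$; otherwise, $h(R_u)\supsetneq S$,
\item $R_u$ supports $\phi$ whenever $\Dm\phi\in h(R_u)\setminus S$,
\item $R_u$ supports $\phi$ whenever $u$ belongs to an option $Y\subseteq[\phi]$ that is not small.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) If $h(u)=S$, then $u$ has no small options by~\eqref{anti}. Otherwise, $\{u\}$ is small, so each path in the definition of $R_u$ has a small peak. By Lemma~\ref{twopeaks} and~\eqref{anti}, the sets $h(M)$ for these peaks $M$ form a chain. The chain is finite, so it has a least element $h(M_0)$. By~\eqref{anti}, $h(M_0)\subseteq h(Y)$ for each member $Y$ of each of these paths. Thus, $h(M_0)\subseteq h(R_u)$, while $h(M_0)\not\subseteq S$.

(2) Each $z\in R_u$ belongs to $[\Dm\phi]=c([\phi])$, so it has an option $Z\subseteq[\phi]$. This option is small because $\Dm\phi\in h(Z)$. Hence, $Z\subseteq R_u$.

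(3) Element $u$ has the option $\{u\}\subseteq R_u\cap[\phi]$. Any other $z\in R_u$ belongs to the last member of a path $Y,Y_1,\dots,Y_n$ with $n\ge1$ and small $Y_1,\dots,Y_n$. Let $M$ be a peak of $Y_1,\dots,Y_n$. Since $M$ is small and $Y$ is not, $Y\not\preceq M$. By Lemma~\ref{peak}, $z\in c(M)=c(Y\cap c(M))$. Thus, $z$ has an option $Z\subseteq Y\cap c(M)$. It is small because $Z\preceq M$. Hence, $Z\subseteq R_u\cap[\phi]$.
\end{proof}

\begin{lemma}\label{support}
If $R$ supports $\phi$, then there is a nonempty finite set $V\subseteq R$ such that $h(V)=S$ and $R_u$ supports $\phi$ for each $u\in V$.
\end{lemma}
\begin{proof}
Let $U=\{u\in R\mid R_u\text{ supports }\phi\}$. Since $\Gamma$ is finite, it suffices to show that $U\neq\varnothing$ and $h(U)=S$. This is clear if $U=R$. Otherwise, there are $u\in R$ and $z\in R_u$ such that $z$ has no option included in $R_u\cap[\phi]$. Since $R$ supports $\phi$, element $z$ has an option $Y\subseteq R\cap[\phi]$. This option is not included in $R_u$, so it is not small. By item 3 of Lemma~\ref{cell}, $Y\subseteq U$. Thus, $U\ne\varnothing$ and $S\subseteq h(U)\subseteq h(Y)\subseteq S$.
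\end{proof}

\begin{lemma}\label{tree}
For each region $R$ and finite set $F\subseteq R$, there is an $h(R)$-correct tree $T$ of depth at most $2|\Gamma\setminus h(R)|+2$, in which only the attacker and the defender move, such that each element of $F$ is a label and $g(T)$ contains each goal in $\Gamma$ whose target is supported by $R$.
\end{lemma}
\begin{proof}
Let $S=h(R)$. We use induction on $|\Gamma\setminus S|$. For each $u\in R$, define a tree $T_u$. If $h(u)=S$, then $T_u$ is a single leaf labelled with $u$. Otherwise, $T_u$ is given by the induction hypothesis for region $R_u$ and set $\{u\}$, which applies by item 1 of Lemma~\ref{cell}. In both cases, $T_u$ is $h(R_u)$-correct, has depth at most $2|\Gamma\setminus S|$, and has $u$ as a label, and $g(T_u)$ contains each goal whose target is supported by $R_u$. In particular, by item 2 of Lemma~\ref{cell},
$$h(R_u)\setminus S\subseteq g(T_u)\subseteq h(R_u)\subseteq h(u).$$

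For a nonempty finite set $V\subseteq R$ with $h(V)=S$, let $D_V$ be the tree whose root is owned by the defender and whose immediate subtrees are $T_u$ for $u\in V$. By~\eqref{step},
$$g(D_V)=\bigcap_{u\in V}g(T_u)\subseteq h(V)=S.$$
Hence, $D_V$ is $S$-correct by Lemma~\ref{glue}.

For each $\Dm\phi\in\Gamma$ such that $R$ supports $\phi$, choose a set $V$ by Lemma~\ref{support}. Then $\Dm\phi\in g(D_V)$. Choose one more nonempty finite set $V$ with $F\subseteq V\subseteq R$ and $h(V)=S$. Let $T$ have a root owned by the attacker and the chosen trees $D_V$ as its immediate subtrees. By~\eqref{step}, $g(T)$ is the union of the sets $g(D_V)$. Thus, it contains the required goals and is included in $S$. By Lemma~\ref{glue}, tree $T$ is $S$-correct.
\end{proof}

\subsection{Completeness Theorem}

\begin{theorem}\label{main}
For a formula $\phi\in\Phi$ with $m$ occurrences of modality $\A$, the following are equivalent:
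\begin{enumerate}
\item $\vdash\phi$,
\item $\phi$ is valid in all games,
\item $\phi$ is valid in all finite games of depth at most $2m+2$ in which only the attacker and the defender move.
\end{enumerate}
\end{theorem}
\begin{proof}
Statement 1 implies statement 2 by soundness, and statement 2 implies statement 3. Suppose that $\nvdash\phi$. Let $X$ be a maximal consistent set containing $\neg\phi$, let $\Sigma$ be the set of subformulae of $\phi$, and let $\Gamma=\{\Dm\neg\psi\mid\A\psi\in\Sigma\}$. Choose a finite set $F\subseteq\Omega$ that contains $X$ and, for each $\psi\in\Sigma$ with $[\psi]\ne\Omega$, an element outside $[\psi]$.

Set $\Omega$ is a region. By item 1 of Lemma~\ref{option}, it supports the target of each goal in $h(\Omega)$. Hence, Lemma~\ref{tree} gives an $h(\Omega)$-correct tree $T$ with $g(T)=h(\Omega)$, of the kind described in statement 3, whose labels include $F$. By Lemma~\ref{truth}, formula $\phi$ is false at a leaf labelled with $X$.
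\end{proof}

In particular, the logic is decidable. Removing one of two identical sibling subtrees does not affect validity, and, over the variables of $\phi$, there are only finitely many two-player games of bounded depth without such repetitions, up to isomorphism.

The theorem of \citet{nt20} also covers infinite sets of hypotheses. The next proposition shows that no sound system with finite derivations can do so for all games or for all finite games.

\begin{proposition}\label{noncompact}
The set $\{\Dm p_n\wedge\N(p_{n+1}\to\neg\Dm p_n)\mid n\ge0\}$ is not satisfiable in any game, but each of its finite subsets is satisfiable in a finite game.
\end{proposition}
\begin{proof}
Suppose that play $w$ satisfies the set, and let $p_n$ be forced at position $v_n$ of $w$. Some play through $v_{n+1}$ satisfies $p_{n+1}$. It does not satisfy $\Dm p_n$, so it does not pass through $v_n$. Thus, $v_{n+1}$ is strictly earlier than $v_n$ for each $n$, which is impossible.

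Next, let $T_0$ be a leaf where only $p_0$ is true. In game $T_{n+1}$, first the attacker and then the defender may stop at a leaf where only $p_{n+1}$ is true. If neither stops, they play $T_n$. In game $T_k$, the attacker cannot force $p_n$ before subgame $T_n$ is reached, and she can at its root. Hence, the play in which nobody stops satisfies the formulae with $n<k$.
\end{proof}

\section{Blameworthiness of Coalitions}

In this section, set $\PP$ is finite and the language is $\Phi_\CC$.

\subsection{Axioms and Completeness}

We add one family of axioms to the basic ones. It is more mechanical than axioms 6--8: it expresses, by an explicit recursion, that the available plays can be assembled into a finite tree.

Let $\Gamma$ be a finite set of goals, and let $\Gamma_a$ consist of those goals whose coalition contains player $a$. A set $G\subseteq\Gamma$ is \emph{independent} if $|G\cap\Gamma_a|\le1$ for each player $a$. For $G\subseteq S\subseteq\Gamma$, let $\lambda(S,G)$ be the conjunction of the targets of the goals in $G$, the goals in $S$, and the negations of the goals in $\Gamma\setminus S$.

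\begin{definition}\label{rho}
For $G\subseteq S\subseteq\Gamma$, formula $\rho(S,G)$ is defined as follows. If $G$ is not independent, then $\rho(S,G)$ is the conjunction of $\rho(S,G')$ over all independent $G'\subseteq G$. If $G$ is independent, then $\rho(S,G)$ is
$$\cN\lambda(S,G)\vee\bigvee_{a\in\PP}\Big(\epsilon(G,\Gamma_a)\wedge\bigwedge_{\gamma\in\Gamma\setminus S}\epsilon(G\setminus\Gamma_a,\Gamma_a\cup\{\gamma\})\Big),$$
where $\epsilon(G',J)$ is the disjunction of $\rho(S\cup E,G'\cup E)$ over all $E\subseteq\Gamma\setminus(S\cup J)$ such that $(S\cup E,G'\cup E)\ne(S,G)$.
\end{definition}

Empty conjunctions are $\top$ and empty disjunctions are $\bot$. The recursion terminates because each step either enlarges $S$, or keeps $S$ and shrinks $G$. System ${\sf L}_\CC$ has the tautologies, the basic axioms, our two rules, and, for each finite set $\Gamma$ of goals, the axiom
$$\text{Assembly:}\qquad\bigvee_{S\subseteq\Gamma}\rho(S,S).$$

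\begin{lemma}\label{assembly sound}
Assembly is valid in all finite games.
\end{lemma}
\begin{proof}
For a node $v$, let $g(v)$ be the set of goals in $\Gamma$ whose coalition forces the target at $v$. Let $s(v)$ be the union of the values of $g$ at $v$ and its ancestors. Say that $v$ witnesses $(S,G)$ if $s(v)=S$ and $G\subseteq g(v)$. The root witnesses a pair $(S,S)$. Thus, it suffices to show that $\rho(S,G)$ is valid in the game whenever $(S,G)$ has a witness. We use induction along the recursion in Definition~\ref{rho}.

If $G$ is not independent, then the same node witnesses $(S,G')$ for each $G'\subseteq G$, and we are done. Let $G$ be independent, and let $v$ be a witness of maximal depth. If $v$ is a leaf, then the goals true at $v$ are exactly those in $s(v)$, so $v\Vdash\lambda(S,G)$.

Otherwise, let $a$ own $v$. For a child $v'$, put $E(v')=g(v')\setminus S$, so that $s(v')=S\cup E(v')$. Since $G\subseteq g(v)\subseteq S$, statement~\eqref{step} gives the following facts:
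\begin{itemize}
\item each child $v'$ satisfies $E(v')\cap\Gamma_a=\varnothing$ and $G\setminus\Gamma_a\subseteq g(v')$,
\item some child $v_0$ satisfies $G\subseteq g(v_0)$, because $|G\cap\Gamma_a|\le1$,
\item for each $\gamma\in\Gamma\setminus S$, some child $v_\gamma$ satisfies $\gamma\notin E(v_\gamma)$.
\end{itemize}
Node $v_0$ witnesses $(S\cup E(v_0),G\cup E(v_0))$, and node $v_\gamma$ witnesses $(S\cup E(v_\gamma),(G\setminus\Gamma_a)\cup E(v_\gamma))$. These pairs differ from $(S,G)$ by the choice of $v$. By the induction hypothesis, the disjunct of $\rho(S,G)$ for player $a$ is valid in the game.
\end{proof}

Now apply Subsection~\ref{prelim} to system ${\sf L}_\CC$. The last step of the next proof is a sequential version of the voting constructions used for coalition logic and ATL \citep{p02,gd06}.

\begin{lemma}\label{assembly}
If $\rho(S,G)\in X$, then there is an $S$-correct tree $T$ with $G\subseteq g(T)$.
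\end{lemma}
\begin{proof}
We again use induction along the recursion.

\noindent{\bf Case I:} $G$ is independent. If $\cN\lambda(S,G)\in X$, then some $\omega\in\Omega$ contains $\lambda(S,G)$ by~\eqref{S5}. Take a single leaf labelled with $\omega$.

Otherwise, $X$ contains the disjunct for some player $a$. From each conjunct of this disjunct, select a formula $\rho(S\cup E,G'\cup E)\in X$. The induction hypothesis gives an $(S\cup E)$-correct tree $T'$ with $G'\cup E\subseteq g(T')\subseteq S\cup E$. Form $T$ by placing these trees under a root owned by $a$. All of them satisfy $G\setminus\Gamma_a\subseteq g(T')$, and the first satisfies $G\subseteq g(T')$. Hence, $G\subseteq g(T)$ by~\eqref{step}.

Let $\gamma\in\Gamma\setminus S$. If $\gamma\in\Gamma_a$, then $\gamma$ belongs to none of the sets $g(T')$. If $\gamma\notin\Gamma_a$, then $\gamma\notin g(T')$ for the tree selected for $\gamma$. In both cases, $\gamma\notin g(T)$ by~\eqref{step}. Thus, $T$ is $S$-correct by Lemma~\ref{glue}.

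\noindent{\bf Case II:} $G$ is not independent. For each independent $G'\subseteq G$, there is an $S$-correct tree $T_{G'}$ with $G'\subseteq g(T_{G'})$. In game $T$, each player in turn names one goal in $G$. Let $G'$ be the set of goals in $G$ that were named by all members of their coalitions. This set is independent, and the game continues as $T_{G'}$. The coalition of any $\gamma\in G$ can ensure that $\gamma\in G'$, so $G\subseteq g(T)$. By~\eqref{step}, the value of $g$ at a node is included in the union of its values at the children. Hence, repeated use of Lemma~\ref{glue} shows that $T$ is $S$-correct.
\end{proof}

\begin{theorem}\label{coalitions}
For any finite set of players and any family $\CC$ of coalitions, a formula of $\Phi_\CC$ is provable in ${\sf L}_\CC$ iff it is valid in all finite games.
\end{theorem}
\begin{proof}
Soundness follows from Lemma~\ref{assembly sound} and the soundness of the basic axioms. Let $\phi$ be unprovable, let $X$ be a maximal consistent set containing $\neg\phi$, and let $\Sigma$ be the set of subformulae of $\phi$. Put
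$$\Gamma=\{\Dm_C\neg\psi\mid\B_C\psi\in\Sigma\}\cup\{\cN\neg\psi\mid\psi\in\Sigma\}.$$
By Assembly, $\rho(S,S)\in X$ for some $S$. Lemma~\ref{assembly} gives an $S$-correct tree $T$ with $g(T)=S$. Suppose that $\psi\in\Sigma$ and $[\psi]\ne\Omega$. By~\eqref{S5}, all labels contain $\cN\neg\psi$. By correctness, this goal belongs to $g(v)$ for some node $v$, so some label contains $\neg\psi$. Thus, Lemma~\ref{truth} applies. Since $[\phi]\neq\Omega$, formula $\phi$ is false at some leaf.
\end{proof}

\subsection{No Finite Axiomatization}

In this subsection, $\CC$ consists of at least three singleton coalitions, and some player $e$ belongs to none of them. Call the players that occur in $\CC$ \emph{named}, and write $\B_a$ and $\Dm_a$ for their modalities. Fix distinct named players $a_0$, $a_1$, and $d$, and let $a_i=a_{i\bmod2}$.

A \emph{frame} is a finite nonempty set $W$ together with, for each named player, a list of rules $P\Rightarrow Q$, where $P,Q\subseteq W$. For $U\subseteq W$, let $c_a(U)$ be the union of $U$ and the conclusions $Q$ of those rules of $a$ for which $P\subseteq U$. Given a valuation of the variables, each formula has a truth set $\|\phi\|\subseteq W$. Here $\N$ is the universal modality and
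$$\|\B_a\phi\|=\|\phi\|\cap c_a(W\setminus\|\phi\|).$$
Thus, $\|\Dm_a\phi\|=c_a(\|\phi\|)$. A formula is valid in the frame if its truth set is $W$ under each valuation.

A game \emph{realizes} the frame if its plays can be labelled with elements of $W$, using every element, so that the following holds for all named $a$ and all $U\subseteq W$: player $a$ forces a label in $U$ at some position of a play iff the label of that play belongs to $c_a(U)$. In this case, any valuation on $W$ can be pulled back to the plays. By induction on formulae, a play then satisfies $\phi$ iff its label is in $\|\phi\|$. Hence, a frame realized by a finite game validates each formula that is valid in all finite games.

For $n\ge2$, let $W$ consist of an element $y$ and a chain
$$x_1>u_1>x_2>u_2>\dots>x_n>u_n>x_{n+1}.$$
Let $\down z$ be the set of elements of the chain that are at most $z$. Put $K=W\setminus\{x_1,u_1,u_n\}$ and $O_i=\{y,x_{i+1},u_{i+1},x_{i+2}\}$. Frame $\mathcal F$ has exactly the following rules:
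$$
\begin{array}{lll}
\text{for }a_i,\ 1\le i\le n: & \{y,x_i\}\Rightarrow\down x_i, & \{y,u_i\}\Rightarrow\down u_i,\\[1mm]
\text{for }a_i,\ 1\le i< n: & O_i\Rightarrow\down u_i\quad(\text{link }i), &\\[1mm]
\text{for }d: & \{y\}\Rightarrow K, & \{y,x_1,u_1\}\Rightarrow W.
\end{array}
$$
For $1\le j<n$, frame $\mathcal F_j$ is obtained by deleting link $j$.

\begin{lemma}\label{unreal}
No game realizes $\mathcal F$.
\end{lemma}
\begin{proof}
Suppose that one does. Say that a label occurs below a position if some play through the position has this label. If named player $a$ forces $U$ at a position, then all labels below the position belong to $c_a(U)$.

A play labelled with $u_n$ has a position $r$ at which a strategy $\sigma$ of $d$ forces $\{y,x_1,u_1\}$. Element $u_n$ belongs neither to $c_d(\{y,x_1\})$ nor to $c_d(\{y,u_1\})$. Hence, both $u_1$ and $x_1$ label plays that follow $\sigma$ from $r$. Take such a play with label $u_1$, and let $v$ be its first position below which $x_1$ does not occur. Then $v$ is later than $r$, and $\sigma$ forces $\{y,u_1\}$ at $v$. Thus, $u_1$ occurs below $v$, but $u_n$ does not.

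Suppose that a play through $v$ has label $u_i$, where $i<n$. By link $i$, player $a_i$ forces $O_i$ at a position $v'$ of this play. Since $x_1\notin c_{a_i}(O_i)$, label $x_1$ does not occur below $v'$, so $v'$ is not earlier than $v$. Since $u_i\notin c_{a_i}(O_i\setminus\{u_{i+1}\})$, label $u_{i+1}$ occurs below $v'$, and hence below $v$. By induction, $u_n$ occurs below $v$, a contradiction.
\end{proof}

\begin{lemma}\label{real}
Each frame $\mathcal F_j$ is realized by a finite game.
\end{lemma}
\begin{proof}
Write $a[T,T']$ for the tree with a root owned by $a$ and immediate subtrees $T$ and $T'$. Let $a\langle T,T'\rangle=a[T,e[T,T']]$. By~\eqref{step}, at the root of $a\langle T,T'\rangle$, named player $a$ forces a set of labels iff she does so at the root of $T$. Any other named player forces the set iff she does so at the roots of both $T$ and $T'$.

For $z\ne y$, let $\hat z$ be the tree $d\langle y,z\rangle$ if $z\in K$ and $e[y,z]$ otherwise. For $m\in\{j,n\}$, put $T^m_{m+1}=\hat x_{m+1}$ and, for $i=m,\dots,1$,
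$$
I^m_i=\begin{cases}
a_i\langle\hat u_i,T^m_{i+1}\rangle&\text{if }i\in\{j,n\},\\
a_i[\hat u_i,T^m_{i+1}]&\text{otherwise,}
\end{cases}
\qquad T^m_i=a_i\langle\hat x_i,I^m_i\rangle .
$$
We claim that $d[T^j_1,T^n_1]$ realizes $\mathcal F_j$. By~\eqref{step}, a player forces $U$ at some position of a play iff either the label is in $U$ or she forces $U$ at a position that she owns. Thus, it suffices to examine the nodes owned by each named player. Those other than $a_0$, $a_1$, and $d$ have no nodes and no rules.

\noindent{\bf Players $a_0$ and $a_1$.} Each of them forces $U$ at the root of $\hat z$ iff $\{y,z\}\subseteq U$. Hence,
\begin{itemize}
\item for $i\le m+1$, player $a_i$ forces $U$ at the root of $T^m_i$ iff $\{y,x_i\}\subseteq U$,
\item for $i\le m$, player $a_{i+1}$ forces $U$ at the root of $T^m_i$ iff $\{y,x_i,u_i,x_{i+1}\}\subseteq U$,
\item for $i\le m$, player $a_i$ forces $U$ at the root of $I^m_i$ iff either $\{y,u_i\}\subseteq U$, or $i\notin\{j,n\}$ and $O_i\subseteq U$.
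\end{itemize}
A leaf of $T^m_1$ with label $z\ne y$ lies in $T^m_i$ iff $z\in\down x_i$, and it lies in $I^m_i$ iff $z\in\down u_i$. Thus, for such leaves, the owned nodes match exactly the rules of $\mathcal F_j$ with index $i\le m$. A rule with a larger index has $z$ in its conclusion only if $z=x_{m+1}$ and $z$ is also in its premise. Such a rule makes no difference.

\noindent{\bf Player $d$.} For $z\in K\setminus\{y\}$, she owns the root of $\hat z$ and forces $U$ there iff $y\in U$. For $z\notin K$, she forces $U$ at the root of $\hat z$ iff $\{y,z\}\subseteq U$. Labels $x_1$ and $u_1$ occur in both $T^j_1$ and $T^n_1$, while $u_n$ does not occur in $T^j_1$. Hence, she forces $U$ at the root of the game iff $\{y,x_1,u_1\}\subseteq U$. This matches her two rules for all leaves with labels other than $y$.

Finally, consider the leaves labelled with $y$. Each premise of a rule contains $y$, and so does each set that a named player forces at a node of her own. Thus, both sides of the required equivalence reduce to $y\in U$.
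\end{proof}

\begin{theorem}\label{nonfinite}
Let $\CC$ consist of at least three singleton coalitions, and let some player belong to none of them. For each finite set $\Delta\subseteq\Phi_\CC$ of formulae valid in all finite games, some formula valid in all games is not derivable by Modus Ponens and Necessitation from tautologies and substitution instances of members of $\Delta$.
\end{theorem}
\begin{proof}
Choose $n\ge 2$ so that each $\delta\in\Delta$ has fewer than $n-1$ occurrences of blameworthiness modalities.

For any named $a$ and any $U\subseteq W$, there is at most one $j$ for which $c_a(U)$ differs between $\mathcal F$ and $\mathcal F_j$. Indeed, the sets $\down u_i$ decrease with $i$, so such $j$ must be the least index of a link of $a$ whose premise is included in $U$. Fix $\delta\in\Delta$ and a valuation. Each subformula $\B_a\psi$ of $\delta$ excludes at most one $j$ in this way, where $U$ is the complement of the truth set of $\psi$ in $\mathcal F$. For a value $j$ that is not excluded, induction shows that each subformula of $\delta$ has the same truth set in $\mathcal F$ and in $\mathcal F_j$. By Lemma~\ref{real}, the truth set of $\delta$ is $W$. Thus, all members of $\Delta$ are valid in $\mathcal F$. Substitution and both rules preserve validity in a frame, so all derivable formulae are valid in $\mathcal F$.

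We finish with a characteristic formula in the style of Jankov and \citet{f74}. Take a variable $p_z$ for each $z\in W$, and let $p_U=\bigvee_{z\in U}p_z$. Let $\chi$ be
$$\N\Big(p_W\wedge\bigwedge_{z\ne z'}\neg(p_z\wedge p_{z'})\wedge\bigwedge_{a,U}(\Dm_ap_U\leftrightarrow p_{c_a(U)})\Big)\wedge\bigwedge_{z\in W}\cN p_z,$$
where $a$ ranges over the named players, $U$ ranges over the subsets of $W$, and $c_a$ is computed in $\mathcal F$. By Lemma~\ref{diamond}, a game in which $\chi$ holds would realize $\mathcal F$. Hence, $\neg\chi$ is valid in all games by Lemma~\ref{unreal}. However, $\chi$ is true in $\mathcal F$ when $\|p_z\|=\{z\}$ for all $z$. Therefore, $\neg\chi$ is not derivable.
\end{proof}

\section{Conclusion}

Idempotence, Linearity, and Persistence, together with the five basic axioms, capture all laws of the blameworthiness of one player in extensive form games of perfect information. These laws are the same for finite and for infinite games. For coalitions in finite games we obtained a complete system with infinitely many schemata, and Theorem~\ref{nonfinite} shows that a finite one does not exist in general.

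Our results do not settle whether finitely many schemata suffice for two players, such as the attacker and the defender together. They also leave open the logic of several players in infinite games, since the proof of Lemma~\ref{assembly sound} selects a node of maximal depth, and the case of imperfect information.

\end{document}
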